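\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sinc}{\operatorname{sinc}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Multi-band signals at the critical sparsity]{MSE rates for the sparse approximation of multi-band signals with the critical number of atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N=MK$ samples of a complex Gaussian process whose spectrum is flat on $L$ out of $M$ equal bands that tile the circle. Abreu and Romero bounded the relative Mean Squared Error (MSE) of the projection onto $LK$ prescribed modulated Slepian sequences by $O(L\log N/K)$. We determine how far this can be improved when the $LK$ atoms may depend on the signal. In the same dictionary, and for the worst pattern of $L\le M/2$ bands, the rate is $\min\{K^{-4/3},(M/(LK))^{2}\}$, up to powers of $\log K$. For a fixed pattern that forms $J$ arcs, the best dictionary with $D$ atoms has MSE
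\[
\exp\Big(-(2\pi+o(1))\sqrt{H/(J\log (N^2/H))}\Big),\qquad H=\log\tbinom{D}{LK},
\]
provided that $\log^3N\ll H\ll N^2$. In particular, for fixed $M$, a fixed redundancy greater than one allows the error $\exp(-c\sqrt{K/\log K})$, and the order of this exponent is optimal.
\end{abstract}

\maketitle

\section{Introduction}
Davenport and Wakin \cite{DW} showed that sampled multi-band signals are approximately sparse in a dictionary of modulated \emph{discrete prolate spheroidal sequences} \cite{Sl}. Abreu and Romero \cite{AR} quantified this at the \emph{critical sparsity}, where the number of atoms equals the time-bandwidth product. Their bound was refined by the eigenvalue estimates of Karnik, Romberg and Davenport \cite{KRD}. Multi-band counterparts of those estimates are due to Zhu and Wakin \cite{ZW} and to Gomez, Huber and Mayeli \cite{GHM}. In all of these bounds the approximating subspace is determined by the occupied bands, and faster rates are obtained by exceeding the critical number of atoms.

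In compressive sensing, however, the support of a sparse vector may depend on the signal. In this article we keep the number of atoms critical and measure what this freedom is worth. We prove lower bounds, and match them with constructions, both for the Slepian dictionary and for arbitrary dictionaries of a given size. In the first case the bounds agree up to logarithmic factors. In the second they give the leading constant in the exponent.

Two ideas come from the general theory of non-linear approximation. Litvak and Tikhomirov \cite[Section 7]{LT} observed that discarding the smallest of many Gaussian coefficients is much cheaper than discarding a prescribed one. Lower bounds obtained by counting subspaces appear in \cite{Te} for function classes, and in \cite{FRGR,AT} for isotropic signals. To our knowledge, neither of the two rates below was previously known.

\section{Sparse approximation of multi-band signals}
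\label{sec_results}

Let $M,K\geq 2$ be integers, and set $W=1/(2M)$ and $N=MK$, so that $K=2NW$. The bands $[-W,W]+j/M$, $j\in\Z_M$, tile the circle $\mathbb{R}/\Z$. A \emph{pattern} is a set $\Omega\subseteq\Z_M$ with $L\geq1$ elements, and $\Delta_*$ denotes the union of the corresponding bands. The sampled signal is the zero-mean, circularly symmetric Gaussian vector $\mathbf{x}\in\C^N$ with covariance
\[
B_\Omega(t,t')=\int_{\Delta_*}e^{2\pi i\xi(t-t')}\,d\xi,\qquad 0\le t,t'<N.
\]
Thus $0\le B_\Omega\le\Id$ and $\E\|\mathbf{x}\|^2=LK$. Throughout, $s:=LK$.

The Slepian sequences $v^{(0)},\ldots,v^{(N-1)}$ are the real orthonormal eigenvectors of $B:=B_{\{0\}}$, with eigenvalues $1>\lambda_0>\cdots>\lambda_{N-1}>0$. Let $\omega=e^{2\pi i/M}$ and $(Uy)_t=\omega^ty_t$. The \emph{Slepian dictionary} is
\[
\mathcal{D}=\{\phi_{j,k}:=U^jv^{(k)}\,:\,j\in\Z_M,\ 0\le k<K\}.
\]
If $P_\Omega$ is the orthogonal projection onto the span of the $s$ atoms with $j\in\Omega$, then \cite[Theorem 5.1]{AR} states that
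\begin{equation}\label{eq_AR}
\frac{\E\|\mathbf{x}-P_\Omega\mathbf{x}\|^2}{\E\|\mathbf{x}\|^2}\lesssim\frac{L\log N}{K}.
\end{equation}
By \cite[Corollary 2]{KRD}, one can replace $\log N$ by $\log K$. For fixed $L<M$, no subspace of dimension $s$ chosen in advance has a better order (Remark \ref{rem_linear}).

For a finite set $\mathcal{A}\subseteq\C^N$, let $\sigma_s(\mathbf{x},\mathcal{A})$ be the distance from $\mathbf{x}$ to the set of linear combinations of at most $s$ elements of $\mathcal{A}$. We study
\[
\MSE(\mathcal{A},\Omega):=\frac{\E\,\sigma_s(\mathbf{x},\mathcal{A})^2}{\E\|\mathbf{x}\|^2}.
\]

\begin{theorem}[The Slepian dictionary]\label{th_slep}
There are absolute constants $C,K_0$ with the following property. Let $K\ge K_0$, $M\geq2$, $N=MK$, $1\le L\le M$, and
\[
\rho:=\min\Big\{K^{-4/3},\Big(\frac{M}{LK}\Big)^2\Big\}.
\]
\begin{itemize}
\item[(a)] Every pattern with $L$ elements satisfies $\MSE(\mathcal{D},\Omega)\le\rho\log^CK$. The dictionary $\mathcal{D}$ is a basis, and this bound is achieved by keeping the $s$ largest coefficients of $\mathbf{x}$.
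\item[(b)] If $L\le M/2$, the average of $\MSE(\mathcal{D},\Omega)$ over the patterns with $L$ elements is at least $\rho/\log^CK$.
\end{itemize}
\end{theorem}

Hence, when $M/L\geq K^{1/3}$, the exponent of $1/K$ in \eqref{eq_AR} improves from $1$ to $4/3$, and no further. The reason is that the leakage reaches the band at distance $j$ with energy about $j^{-2}$, carried by few atoms. Collecting it from $Q$ bands leaves an error $1/Q$. Making room for the new atoms costs $Q^2/K$. The two terms balance at $Q=K^{1/3}$.

\begin{remark}\label{rem_integer}
The assumption that $2NW$ is an integer cannot be dropped. Let $N=MK+b$ with $0<b<M$, and let $P$ be the projection onto $\mathcal{D}^\perp$. Then $P$ has rank at least $b$ and commutes with $U$. Since $\sum_jU^jBU^{-j}=\Id$, we get $\E\|P\mathbf{x}\|^2\geq Lb/M$. The relative MSE is then at least $b/N$, however many atoms are used.
\end{remark}

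We next allow any dictionary, with no condition on its structure or on the size of the coefficients.

\begin{theorem}[Arbitrary dictionaries]\label{th_all}
Fix $M$ and a pattern $\Omega$ with $1\le L<M$, and let $J$ be the number of connected components of $\Delta_*$ in $\mathbb{R}/\Z$. Let $K\to\infty$ and $N=MK$. Let $D=D(K)\ge s$ be integers such that $H:=\log\binom{D}{s}$ satisfies $H/\log^3N\to\infty$ and $H/N^2\to0$. Then
\[
\inf_{\#\mathcal{A}\le D}\MSE(\mathcal{A},\Omega)
=\exp\left(-(2\pi+o(1))\sqrt{\frac{H}{J\log(N^2/H)}}\right).
\]
\end{theorem}

In Theorem \ref{th_all} the dictionary may depend on $\Omega$. For dictionaries of fixed redundancy, this affects at most the constant in the exponent.

\begin{corollary}\label{coro}
Fix $M\ge2$ and $\alpha>0$. There are $c,C>0$ such that, for all large $K$ and $N=MK$, a single dictionary $\mathcal{A}$ with at most $(1+\alpha)N$ atoms satisfies
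\[
\MSE(\mathcal{A},\Omega)\le e^{-c\sqrt{K/\log K}}\qquad\text{for every pattern }\Omega.
\]
Every dictionary of this size has $\MSE(\mathcal{A},\Omega)\ge e^{-C\sqrt{K/\log K}}$ for every pattern with $L<M$.
\end{corollary}

\section{Analysis of the Slepian dictionary}
\label{sec_slep}

In this section $K\ge K_0$, and the constants implied by $\lesssim$ are absolute. Let $PW$ be the space of functions in $L^2(\mathbb{R})$ with spectrum in $[-1/2,1/2]$, and let $\sinc t=\sin(\pi t)/(\pi t)$. For each $\theta$, the functions $\sinc(\cdot-\theta-l)$, $l\in\Z$, form an orthonormal basis of $PW$, and the coefficients of $f$ are $f(\theta+l)$. We define
\[
A_\theta f=\big(f(\theta+l)\big)_{l=0}^{K-1},\qquad
Rf=M^{-1/2}\Big(f\big(\tfrac{t+1/2}{M}\big)\Big)_{t=0}^{N-1}.
\]
We call $(t+1/2)/M$, $0\le t<N$, the \emph{grid points}. They are the numbers $\theta_r+l$, where $\theta_r:=(r+1/2)/M$, $0\le r<M$ and $0\le l<K$. Therefore
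\begin{equation}\label{eq_avg}
\|Rf\|^2=\frac1M\sum_{r=0}^{M-1}\|A_{\theta_r}f\|^2\le\|f\|^2.
\end{equation}
Since $RR^*=B$, the real functions $\psi_k:=\lambda_k^{-1/2}R^*v^{(k)}$, $0\le k<N$, form an orthonormal basis of $(\ker R)^\perp$, and $R\psi_k=\sqrt{\lambda_k}\,v^{(k)}$. Let $V$ be the span of $\psi_0,\ldots,\psi_{K-1}$.

\begin{lemma}\label{lem_stab}
We have $\lambda_{K-1}\ge1/2$. Moreover, there is $1\le\kappa\lesssim\log^5K$ such that
\[
\|f\|\le\kappa\|A_{\theta_r}f\|,\qquad f\in V,\quad 0\le r<M.
\]
\end{lemma}

We can thus define the interpolation operators $I_r:PW\to V$ and their discrete Fourier coefficients:
\[
I_r:=(A_{\theta_r}|_V)^{-1}A_{\theta_r},\qquad F_j:=\frac1M\sum_{r=0}^{M-1}\omega^{-jr}I_r,\quad j\in\Z_M.
\]
The operator $F_j$ describes the leakage across $j$ bands. We write $|j|$ for the distance from $j$ to $M\Z$.

\begin{lemma}\label{lem_leak}
There is $1\le\Lambda\lesssim\kappa^3$ such that the following hold.
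\begin{itemize}
\item[(i)] $\|F_j\|\lesssim\kappa^2/|j|$ for $j\neq0$.
\item[(ii)] For each $Q\in[1,M]$ there is a set $G\subseteq\Z_M\setminus\{0\}$ such that $Q/\Lambda\le\#G\le Q$ and $\|F_j\|\geq1/(\Lambda Q)$ for all $j\in G$.
\item[(iii)] $\sum_{j}\|F_j^*\psi_k-\delta_{j,0}\psi_k\|^2\lesssim\kappa^2(1-\lambda_k)$ for $k<K$.
\end{itemize}
\end{lemma}

Both lemmas are proved in Section \ref{sec_tech}.

\subsection{The coefficients of the signal}
Given coefficients $y=(y_{j,k})$, let $f_j=\sum_{k<K}\lambda_k^{-1/2}y_{j,k}\psi_k$. Then $\sum y_{j,k}\phi_{j,k}=\sum_jU^jRf_j$, and the squared norm of this vector is
\[
\frac1M\sum_r\Big\|A_{\theta_r}\sum_j\omega^{jr}f_j\Big\|^2.
\]
Lemma \ref{lem_stab} and Parseval's identity on $\Z_M$ give
\begin{equation}\label{eq_riesz}
\kappa^{-2}\|y\|^2\le\Big\|\sum_{j,k}y_{j,k}\phi_{j,k}\Big\|^2\le2\|y\|^2.
\end{equation}
In particular, $\mathcal{D}$ is a basis of $\C^N$.

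We realize the signal as $\mathbf{x}=\sum_{n\in\Omega}U^nRX_n$. Here $X_n=\sum_{k<N}g_{n,k}\psi_k$, and the $g_{n,k}$ are independent standard complex Gaussians. A function $f$ agrees with $I_rf=\sum_j\omega^{jr}F_jf$ at the grid points $\theta_r+l$, so $Rf=\sum_jU^jRF_jf$. The coefficients of $\mathbf{x}$ in $\mathcal{D}$ are therefore
\[
a_{j,k}=\sqrt{\lambda_k}\sum_{n\in\Omega}\langle F_{j-n}X_n,\psi_k\rangle.
\]
Since each $F_j$ vanishes on $\ker R$,
\begin{equation}\label{eq_var}
\E|a_{j,k}|^2=\lambda_k\sum_{n\in\Omega}\|F_{j-n}^*\psi_k\|^2.
\end{equation}
Let $\Sigma$ be the sum of all but the $s$ largest of the numbers $|a_{j,k}|^2$. By \eqref{eq_riesz}, keeping the $s$ largest coefficients produces a squared error of at most $2\Sigma$, while
\begin{equation}\label{eq_sigma}
\sigma_s(\mathbf{x},\mathcal{D})^2\geq\kappa^{-2}\Sigma.
\end{equation}
We set $Q:=\min\{K^{1/3},M/L\}\geq 1$, so that $\rho=Q^2/K^2$.

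\subsection{Proof of Theorem \ref{th_slep}(a)}
By \cite[Theorem 2]{KRD}, for $0<\varepsilon<1/2$,
\[
\#\{k:\varepsilon<\lambda_k<1-\varepsilon\}\le\frac{2}{\pi^2}\log(100NW+25)\log\frac{5}{\varepsilon(1-\varepsilon)}+7.
\]
Since $\lambda_{K-1}\geq1/2$, there is an integer $p\lesssim\log^2K$ such that $1-\lambda_k\le K^{-2}$ for all $k<K-p$. For these $k$ we write
\[
a_{j,k}=\sqrt{\lambda_k}\,\big(\mathbf{1}_\Omega(j)g_{j,k}+e_{j,k}\big).
\]
Lemma \ref{lem_leak}(iii) gives
\begin{equation}\label{eq_e1}
\E\sum_j\sum_{k<K-p}|e_{j,k}|^2\lesssim L\kappa^2/K.
\end{equation}

If $Q=M/L$, let $\mathcal{N}=\Z_M\setminus\Omega$. Otherwise, let $\mathcal{N}$ consist of the $j\notin\Omega$ at distance at most $Q$ from $\Omega$. In both cases $m:=p\,\#\mathcal{N}\le2pLQ$. For large $K_0$ we have $p\le K/4$ and $m\le LK/4$.

We select $s$ indices as follows. Start with all $(n,k)$ such that $n\in\Omega$. Among those with $k<K-p$, remove the $m$ for which $|g_{n,k}|$ is smallest. Then add the $m$ indices $(j,k)$ with $j\in\mathcal{N}$ and $K-p\le k<K$.

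The $m$-th smallest of $n_0=L(K-p)$ independent standard exponential variables has mean $\sum_{i<m}1/(n_0-i)\le2m/(LK)$. Hence
\begin{equation}\label{eq_e2}
\E\sum_{\text{removed}}|g_{n,k}|^2\le\frac{2m^2}{LK}\lesssim\frac{p^2LQ^2}{K}.
\end{equation}
It remains to consider the indices with $k\geq K-p$ and $j\notin\Omega\cup\mathcal{N}$. These occur only if $Q=K^{1/3}$. By \eqref{eq_var} and Lemma \ref{lem_leak}(i), their expected total energy is at most
\begin{equation}\label{eq_e3}
pL\sum_{|j|>Q}\|F_j\|^2\lesssim\frac{pL\kappa^4}{Q}=\frac{p\kappa^4LQ^2}{K}.
\end{equation}
The energy of the unselected coefficients is an upper bound for $\Sigma$. So \eqref{eq_e1}--\eqref{eq_e3} give $\E\Sigma\lesssim(p^2+p\kappa^4)LQ^2/K$. Dividing by $LK$ proves (a). \qed

\subsection{Proof of Theorem \ref{th_slep}(b)}
For every $\tau>0$,
\begin{equation}\label{eq_thr}
\Sigma\geq\sum_{j,k}\min\{|a_{j,k}|^2,\tau\}-s\tau.
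\end{equation}
A complex Gaussian variable $a$ of variance $v>0$ satisfies
\[
\E\min\{|a|^2,\tau\}=v(1-e^{-\tau/v})\geq\max\Big\{\tau-\frac{\tau^2}{2v},\ \frac12\min\{v,\tau\}\Big\}.
\]
Take $G$ from Lemma \ref{lem_leak}(ii), and let $\tau=Q/(16\Lambda^2K)$. Since $Q^3\le K$, we have $\tau\le\frac12(\Lambda Q)^{-2}$.

For $k<K$ we have $F_0\psi_k=\psi_k$, and so $\|F_0^*\psi_k\|\geq1$. By \eqref{eq_var}, each of the $s$ coefficients with $j\in\Omega$ has variance at least $1/2$. Each of them therefore contributes at least $\tau-\tau^2$ to the expectation of the sum in \eqref{eq_thr}.

Suppose now that $j\notin\Omega$, and that $j-n\in G$ for some $n\in\Omega$. The range of $F_{j-n}$ lies in $V$, so
\[
\sum_{k<K}\E|a_{j,k}|^2\geq\tfrac12\|F_{j-n}\|^2\geq\tau.
\]
The function $v\mapsto\min\{v,\tau\}$ is subadditive, so the band $j$ contributes at least $\tau/2$. Consequently,
\begin{equation}\label{eq_low}
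\E\Sigma\geq\frac{\tau}{2}\,\#\big((\Omega+G)\setminus\Omega\big)-LK\tau^2.
\end{equation}

Let $\Omega$ be uniformly distributed among the patterns with $L$ elements. A given $j$ lies outside $\Omega$ with probability at least $1/2$. Conditionally on this, $\Omega$ meets $j-G$ with probability at least
\[
1-e^{-L\#G/M}\geq\frac{L\,\#G}{2M},
\]
where we used $L\,\#G\le M$. Hence the cardinality in \eqref{eq_low} has average at least $LQ/(4\Lambda)$, and the average of $\E\Sigma$ is at least
\[
\frac{LQ\tau}{8\Lambda}-LK\tau^2\geq\frac{LQ^2}{256\Lambda^3K}.
\]
We conclude by using \eqref{eq_sigma} and dividing by $LK$. \qed

\section{MSE bounds for arbitrary dictionaries}
\label{sec_all}

In this section $M$ and $\Omega$ are fixed, $L<M$, and the implied constants may depend on $M$. Both halves of Theorem \ref{th_all} are governed by the function
\[
\Phi(u):=\log\det\big(\Id+(e^u-1)B_\Omega\big)-su.
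\]

\begin{lemma}\label{lem_det}
There is $c>0$ such that, for $1\le u\le cN$,
\[
\Phi(u)=\frac{J}{2\pi^2}\,u^2\log\frac Nu+O(u^2).
\]
\end{lemma}

For fixed $u$, this follows from the Fisher--Hartwig formula \cite{Ba}. Regimes with growing $u$ are studied in \cite{CC} and, for the sine kernel, in \cite{Az}. We give a short proof of the version needed here in Section \ref{sec_tech}, where we also prove the next lemma.

\begin{lemma}\label{lem_block}
For each $\eta\in(0,1)$ there is $C_\eta$ with the following property. Let $b,d\geq1$ and $n=b+d$, and let $\mathbf{e}$ be the last coordinate vector of $\C^{b+1}$. There are $n$ vectors in $\C^{b+1}$ such that:
\begin{itemize}
\item[(i)] any $b$ of them, together with $\mathbf{e}$, form a basis;
\item[(ii)] with probability at least $1-\eta$, a standard complex Gaussian vector equals a linear combination of $b$ of them plus $z\mathbf{e}$, where $|z|^2\le n^{C_\eta}/\binom nb$.
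\end{itemize}
\end{lemma}

Let $u_0=2\pi\sqrt{H/(J\log(N^2/H))}$. The assumptions on $H$ imply that $u_0/\log N\to\infty$, that $u_0/N\to0$, and that $\log(N/u_0)\sim\frac12\log(N^2/H)$. By Lemma \ref{lem_det},
\begin{equation}\label{eq_scale}
\Phi(\beta u_0)=(\beta^2+o(1))H\qquad\text{for each fixed }\beta>0.
\end{equation}
Fixed powers of $N$ are $e^{o(u_0)}$, so they do not affect the statement of the theorem. We fix $\varepsilon\in(0,1)$.

\subsection{Proof of Theorem \ref{th_all}: the lower bound}
Let $u>0$ and $t=e^u-1$. Let $Y$ be a subspace of dimension $s$, and let $P$ be the projection onto $Y^\perp$. Fischer's determinant inequality and the bound $B_\Omega\le\Id$ give
\[
\det(\Id+tB_\Omega)\le e^{su}\det(\Id+tPB_\Omega P).
\]
Therefore
\[
\E\, e^{-t\|P\mathbf{x}\|^2}=\det(\Id+tPB_\Omega P)^{-1}\le e^{-\Phi(u)}.
\]
If $\#\mathcal{A}\le D$, the $s$-term combinations of its elements lie in a union of at most $e^H$ such subspaces. By Jensen's inequality,
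\[
\exp\big(-t\,\E\sigma_s(\mathbf{x},\mathcal{A})^2\big)\le\E\, e^{-t\sigma_s(\mathbf{x},\mathcal{A})^2}\le e^{H-\Phi(u)}.
\]
That is,
\begin{equation}\label{eq_master}
\E\,\sigma_s(\mathbf{x},\mathcal{A})^2\geq\frac{\Phi(u)-H}{e^u-1}.
\end{equation}
For $u=(1+\varepsilon)u_0$, the numerator tends to infinity by \eqref{eq_scale}. This proves the lower bound. \qed

\begin{remark}\label{rem_linear}
For a single subspace of dimension $s$ we can use \eqref{eq_master} with $H=0$ and $u=1$. For large $K$, the relative MSE is then $\gtrsim\log K/K$, which matches \eqref{eq_AR}.
\end{remark}

\subsection{Proof of Theorem \ref{th_all}: the upper bound}
Let $\mu_0\geq\cdots\geq\mu_{N-1}$ be the eigenvalues of $B_\Omega$, with orthonormal eigenvectors $\mathbf{e}_k$. We write $\mathbf{x}=\sum_k\sqrt{\mu_k}\,g_k\mathbf{e}_k$ with independent standard complex Gaussians $g_k$. Slightly more than $s$ of these coordinates are significant. We attach each surplus coordinate to a group of leading ones, and approximate it through the choice of atoms in that group. A few spare atoms repair the groups in which this fails. Throughout, $u=(1-\varepsilon)u_0$ and $N$ is large.

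\textbf{Step 1} (the surplus coordinates). Let $h_k(u)=\log(1+(e^u-1)\mu_k)$. Then
\begin{equation}\label{eq_h}
u\mu_k\le h_k(u)\le u,\qquad \mu_ke^{-h_k(u)}\le e^{-u}.
\end{equation}
The leading $s$ eigenvectors minimize the mean squared projection error. Hence \eqref{eq_AR} gives $\sum_{k<s}(1-\mu_k)=\sum_{k\geq s}\mu_k\lesssim\log N$. Since $\sum_kh_k(u)=su+\Phi(u)$, it follows that
\begin{equation}\label{eq_tail}
\sum_{k\geq s}h_k(u)\le\Phi(u)+O(u\log N)=\big((1-\varepsilon)^2+o(1)\big)H.
\end{equation}
In the same way, $\sum_{k\geq s}h_k(2u)\le4H$. If $\mu_k>e^{-u}$, then $h_k(2u)>u$. Therefore
\begin{equation}\label{eq_m}
\mu_k\le e^{-u}\quad\text{for }k\geq s+m,\qquad m:=\lceil4H/u\rceil.
\end{equation}
Since $m\asymp u\log(N/u)$, we have $m/u\to\infty$ and $m=o(N)$.

Let $d=D-s$. The inequalities $(D/s)^s\le\binom Ds\le(s+1)^d$ give $d\gtrsim H/\log N$ and $\log D\le\log s+H/s$. Thus
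\begin{equation}\label{eq_small}
m=o(d),\qquad\log D=o(u).
\end{equation}

\textbf{Step 2} (the sizes of the groups). Let $\eta=\varepsilon(1-\varepsilon)/25$ and $\ell=\lceil4\eta m\rceil$. The set $\mathcal{T}=\{s-\ell,\ldots,s+m-1\}$ has $q=m+\ell\le2m$ elements, and $\ell\geq2\eta q$. For $k\in\mathcal{T}$ we set
\[
w_k=\frac{h_k(u)+\eta u}{H},\qquad b_k=\lceil w_ks\rceil,\qquad d_k=\lceil w_kd\rceil.
\]
By \eqref{eq_h} and \eqref{eq_tail},
\[
\sum_{k\in\mathcal{T}}w_k\le(1-\varepsilon)^2+24\eta+o(1)\le1-\varepsilon.
\]
Since $q=o(s)$ and $q=o(d)$, we obtain
\begin{equation}\label{eq_budget}
\sum_{k\in\mathcal{T}}b_k\le s-\ell,\qquad\sum_{k\in\mathcal{T}}d_k\le d-m.
\end{equation}
The function $\mathcal{H}(b,d)=b\log(1+d/b)+d\log(1+b/d)$ is homogeneous of degree one and increasing in each variable. It satisfies the standard bounds
\[
\frac{e^{\mathcal{H}(b,d)}}{b+d+1}\le\binom{b+d}{b}\le e^{\mathcal{H}(b,d)}.
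\]
Hence $\mathcal{H}(b_k,d_k)\geq w_k\mathcal{H}(s,d)\geq w_kH$. With \eqref{eq_small}, this gives
\begin{equation}\label{eq_enough}
(b_k+d_k)^{C_\eta}\binom{b_k+d_k}{b_k}^{-1}\le(D+1)^{C_\eta+1}e^{-h_k(u)-\eta u}\le e^{-h_k(u)}.
\end{equation}

\textbf{Step 3} (the dictionary). Choose disjoint sets $\Gamma_k\subseteq\{0,\ldots,s-\ell-1\}$ with $\#\Gamma_k=b_k$, for $k\in\mathcal{T}$. Consider the linear map $\C^{b_k+1}\to\C^N$ that sends the first $b_k$ coordinate vectors to $\sqrt{\mu_i}\,\mathbf{e}_i$, $i\in\Gamma_k$, and the last one to $\sqrt{\mu_k}\,\mathbf{e}_k$. The dictionary $\mathcal{A}$ consists of:
\begin{itemize}
\item for each $k\in\mathcal{T}$, the images of the $b_k+d_k$ vectors of Lemma \ref{lem_block};
\item the vectors $\mathbf{e}_k$, $k\in\mathcal{T}$;
\item the vectors $\mathbf{e}_i$ such that $i<s-\ell$ and $i\notin\bigcup_k\Gamma_k$.
\end{itemize}
By \eqref{eq_budget}, $\#\mathcal{A}\le(s-\ell)+(d-m)+q=D$.

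Call $k\in\mathcal{T}$ \emph{good} if the event in Lemma \ref{lem_block}(ii) holds for $(g_i)_{i\in\Gamma_k\cup\{k\}}$. If $k$ is good, then $b_k$ atoms approximate the corresponding part of $\mathbf{x}$ with squared error at most $e^{-u}$, by \eqref{eq_enough} and \eqref{eq_h}. Otherwise, $b_k+1$ atoms represent that part exactly, by Lemma \ref{lem_block}(i). If at most $\ell$ indices fail to be good, we have used at most $s$ atoms in total, and
\[
\sigma_s(\mathbf{x},\mathcal{A})^2\le qe^{-u}+\sum_{k\geq s+m}\mu_k|g_k|^2.
\]
By \eqref{eq_m}, the right-hand side has expectation at most $Ne^{-u}$.

The $q$ failure events are independent, and each has probability at most $\eta$. By Hoeffding's inequality, more than $\ell$ of them occur with probability at most $e^{-2\eta^2q}\le e^{-2u}$. On that event we use $\sigma_s(\mathbf{x},\mathcal{A})\le\|\mathbf{x}\|$. Its contribution to the expectation is at most $(\E\|\mathbf{x}\|^4)^{1/2}e^{-u}\le2Ne^{-u}$. Altogether,
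\[
\E\,\sigma_s(\mathbf{x},\mathcal{A})^2\le3Ne^{-(1-\varepsilon)u_0}.
\]
Since $\varepsilon$ is arbitrary, Theorem \ref{th_all} follows. \qed

\subsection{Proof of Corollary \ref{coro}}
Apply Theorem \ref{th_all} with $\Omega=\{0\}$ and $D=\lfloor(1+\alpha)K\rfloor$, so that $H\asymp K$. Let $\mathcal{A}_0$ be a dictionary within a factor $2$ of the infimum, and let $\mathcal{A}=\bigcup_jU^j\mathcal{A}_0$. For any pattern, $\mathbf{x}$ is a sum of $L$ modulated single-band signals. We approximate each of them with $K$ atoms and use the triangle inequality. The lower bound is Theorem \ref{th_all} with $D=\lfloor(1+\alpha)N\rfloor$, for which again $H\asymp K$. \qed

\section{Conclusions and outlook}
When $2NW$ is an integer, the rate $\log K/K$ comes from fixing the subspace in advance. With the same number of atoms, adaptive selection gains a power of $K$ in the Slepian dictionary. For fixed $M$, it gives an almost root-exponential error in a suitable redundant dictionary. The lower bounds show where both improvements stop.

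We have not determined the logarithmic factors in Theorem \ref{th_slep}, and the powers produced by the proof are large. The dictionaries in Theorem \ref{th_all} are obtained by a probabilistic argument, and we make no claim about their conditioning or about the cost of selecting the atoms. It would be interesting to know whether an oversampled Fourier dictionary attains the rate in Corollary \ref{coro}.

\section{Technical lemmas}
\label{sec_tech}

\subsection{A strict form of Hilbert's inequality}
The singular values of the Cauchy--Toeplitz matrix that appears below were studied in \cite{Ty}. We include the estimate that we need.

\begin{lemma}\label{lem_hilb}
There is $\delta\asymp1/\log^2K$ with the following property. Let $1\le n\le K$, and let $a,b\geq1/2$ satisfy $a+b\geq2$. Consider the matrix with entries $1/(\pi(y-x))$, where
\[
x\in\{1,\ldots,n\},\qquad y\in\{1-a-i:i\geq0\}\cup\{n+b+i:i\geq0\},
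\]
and $i$ ranges over integers. Its squared norm is at most $1-2\delta$.
\end{lemma}

\begin{proof}
Each row has constant sign, so we may replace the entries by their absolute values. These are convex and non-increasing functions of $(a,b)$. Hence it is enough to treat $(a,b)=(1/2,3/2)$ and its mirror image $(3/2,1/2)$, which has the same norm.

The matrix with all the rows $y\in\Z+1/2$ is an isometry, by the sampling theorem. For $(a,b)=(1/2,3/2)$, the missing rows form the square matrix
\[
\mathsf{C}_{ij}=\frac{1}{\pi(i-j+1/2)},\qquad1\le i,j\le n.
\]
It suffices to prove that $\|\mathsf{C}^{-1}\|\lesssim\log(n+1)$. Write $i'=n+1-i$. Cauchy's inversion formula gives $|(\mathsf{C}^{-1})_{ji}|=\pi\alpha_i\alpha_{j'}/|i-j+1/2|$, where
\[
\alpha_i=\frac12\prod_{l=1}^{i-1}\Big(1+\frac1{2l}\Big)\prod_{l=1}^{n-i}\Big(1-\frac1{2l}\Big)\asymp\sqrt{i/i'}.
\]
With the weights $w_i=(ii')^{-1/2}$,
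\[
\sum_i|(\mathsf{C}^{-1})_{ji}|\,w_i\lesssim\sqrt{j'/j}\,\sum_i\frac{1}{i'(1+|i'-j'|)}\lesssim w_j\log(n+1).
\]
In the same way, $\sum_j|(\mathsf{C}^{-1})_{ji}|\,w_j\lesssim w_i\log(n+1)$. Schur's test completes the proof.
\end{proof}

The next lemma is a quantitative variant of Landau's test space argument \cite{La}, which locates the index at which the eigenvalues cross $1/2$.

\begin{lemma}\label{lem_half}
Let $\theta\in\mathbb{R}$, $Z=\theta+\Z$ and $f\in PW$.
\begin{itemize}
\item[(a)] If $f$ vanishes on $Z\setminus[\frac12,K-\frac12]$, then $\|Rf\|^2\geq(\frac12+\delta)\|f\|^2$.
\item[(b)] If $f$ vanishes on $Z\cap(-\frac12,K+\frac12)$, then $\|Rf\|^2\le(\frac12-\delta)\|f\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Expand $f=\sum_{z\in Z}f(z)\sinc(\cdot-z)$. For $y=\theta_r+m$ and $z=\theta+l\neq y$,
\[
\sinc(y-z)=\sin(\pi(\theta_r-\theta))\,\frac{(-1)^{m-l}}{\pi(y-z)}.
\]
The signs do not affect operator norms.

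In case (a), we apply Lemma \ref{lem_hilb}, after a translation. The columns are indexed by $Z\cap[\frac12,K-\frac12]$, which has $n\le K$ points. The rows are indexed by the points of $\theta_r+\Z$ outside $[0,K]$. Here $a,b\geq1/2$ and $a+b=K+2-n\geq2$. Thus
\[
\|f\|^2-\|A_{\theta_r}f\|^2\le(1-2\delta)\sin^2(\pi(\theta_r-\theta))\|f\|^2.
\]
In case (b), we use the transposed matrix. The finite set is now $(\theta_r+\Z)\cap[0,K]$, and the infinite one is $Z\setminus(-\frac12,K+\frac12)$. Again $a,b\geq1/2$. Also $a+b\geq2$, because at least $K$ points of $Z$ have been removed. Thus
\[
\|A_{\theta_r}f\|^2\le(1-2\delta)\sin^2(\pi(\theta_r-\theta))\|f\|^2.
\]
Since $M\geq2$, the average of $\sin^2(\pi(\theta_r-\theta))$ over $r$ equals $1/2$. Both claims now follow from \eqref{eq_avg}.
\end{proof}

Taking $\theta=1/2$, the min-max principle gives
\begin{equation}\label{eq_gap}
\lambda_{K-1}\geq\tfrac12+\delta,\qquad\lambda_K\le\tfrac12-\delta.
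\end{equation}

\subsection{A reflection inequality}
Slepian \cite{Sl} showed that $v^{(0)},v^{(1)},\ldots$ are the eigenvectors of a symmetric tridiagonal matrix with positive off-diagonal entries, listed by decreasing eigenvalue. By the oscillation theorem of Gantmacher and Krein \cite[Chapter II]{GK}, a non-zero real combination of the first $K$ of them has at most $K-1$ sign changes, whatever signs are assigned to its zero entries. In our notation:

\smallskip
\noindent(O) \emph{If $f\in V$ is real, $z_0<\cdots<z_K$ are grid points, and $(-1)^if(z_i)\geq0$ for all $i$, then $f=0$.}
\smallskip

\noindent We also note that $V$ is invariant under $f\mapsto f(K-\cdot)$, because $B$ commutes with the reversal of coordinates.

\begin{lemma}\label{lem_refl}
Let $\theta=\theta_r<1/2$. If $f\in V$ vanishes at $\theta+1,\ldots,\theta+K-1$, then $|f(K-\theta)|\le|f(\theta)|$.
\end{lemma}

\begin{proof}
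By treating the real and imaginary parts separately, we may assume that $f$ is real and non-zero, and that $f(\theta)\geq0$. The grid points $t_l=\theta+l$ and $y_l=l+1-\theta$ satisfy
\[
t_0<y_0<t_1<\cdots<t_{K-1}<y_{K-1}=K-\theta.
\]
Applying (O) to the set $\{t_0,\ldots,t_{K-1},y_l\}$ shows that $(-1)^lf(y_l)>0$ for $0\le l<K$.

Let $g=(-1)^{K-1}f(K-\cdot)-f\in V$. Since $K-t_l=y_{K-1-l}$, we have $(-1)^lg(t_l)>0$ for $1\le l<K$. In addition,
\[
g(t_0)=(-1)^Kg(y_{K-1})=|f(K-\theta)|-|f(\theta)|.
\]
By (O), applied to $t_0,\ldots,t_{K-1},y_{K-1}$, this number cannot be positive.
\end{proof}

\subsection{Proof of Lemma \ref{lem_stab}}
Riesz basis properties of the analogous continuous system were studied by Hogan and Lakey \cite{HL}. Here we need a bound that is uniform in $M$ and grows slowly with $K$.

The first claim is contained in \eqref{eq_gap}. For the second, suppose that $f\in V$, $h\in PW$ and $\|Rh\|^2\le\frac12\|h\|^2$. Then
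\[
(\tfrac12+\delta)^{1/2}\|f\|\le\|Rf\|\le2^{-1/2}\|f\|+2\|f-h\|,
\]
and therefore
\begin{equation}\label{eq_dist}
\|f\|\le4\delta^{-1}\|f-h\|.
\end{equation}

\textbf{Step 1}. Let $f\in V$ and $h=f-\sum_{l=0}^{K-1}f(l+\frac12)\sinc(\cdot-l-\frac12)$. Lemma \ref{lem_half}(b) and \eqref{eq_dist} give $\|A_{1/2}f\|\geq\delta\|f\|/4$. By Bernstein's inequality, $\|A_\theta-A_{\theta'}\|\le\pi|\theta-\theta'|$. This proves the lemma when $|\theta_r-\frac12|\le\delta/(8\pi)$. By reflection, it remains to consider
\[
\theta=\theta_r<\frac12-\frac{\delta}{8\pi}.
\]
We write $t_l=\theta+l$, $S_l=\sinc(\cdot-t_l)$ and $z=K-\theta$.

\textbf{Step 2}. Suppose that $f\in V$ vanishes at $t_1,\ldots,t_{K-1}$. We claim that
\begin{equation}\label{eq_one}
\|f\|\lesssim\delta^{-2}|f(t_0)|.
\end{equation}
We have $S_K(z)=\sinc(2\theta)\gtrsim\delta$, and $|f(z)|\le|f(t_0)|$ by Lemma \ref{lem_refl}. Hence there is a number $\gamma$, with $|\gamma|\lesssim|f(t_0)|/\delta$, such that
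\[
h=f-f(t_0)S_0-\gamma S_K
\]
vanishes at $t_0,\ldots,t_{K-1}$ and at $z$. The function
\[
h_1(t)=h(t)\,\frac{t-t_K}{t-z}
\]
belongs to $PW$ and vanishes at $t_0,\ldots,t_K$.

The midpoint of $z$ and $t_K$ is $K$. So $|h|\le|h_1|$ on $[0,K]$, while $|h_1(t_l)|\le|h(t_l)|$ for $l>K$. For $l<0$ we have $|h_1(t_l)|\le(1+1/K)|h(t_l)|$. By Lemma \ref{lem_half}(b),
\[
\|Rh\|^2\le\|Rh_1\|^2\le(\tfrac12-\delta)(1+\tfrac1K)^2\|h\|^2\le\tfrac12\|h\|^2,
\]
provided that $K\geq K_0$. Now \eqref{eq_one} follows from \eqref{eq_dist}.

\textbf{Step 3}. Let $\Pi$ be the orthogonal projection onto $V$. If $g$ lies in the span of $S_1,\ldots,S_{K-1}$, then Lemma \ref{lem_half}(a) and \eqref{eq_gap} give
\[
(\tfrac12+\delta)\|g\|^2\le\|Rg\|^2\le\tfrac12\|g\|^2+\tfrac12\|\Pi g\|^2.
\]
Thus the adjoint of the map $V\ni f\mapsto(f(t_l))_{l=1}^{K-1}$ is bounded below by $\sqrt{2\delta}$. Given $f\in V$, we can therefore find $f_1\in V$ that agrees with $f$ at $t_1,\ldots,t_{K-1}$ and satisfies $\|f_1\|\le\delta^{-1/2}\|A_\theta f\|$. Applying \eqref{eq_one} to $f-f_1$, and using $|f_1(t_0)|\le\|f_1\|$, we get $\|f\|\lesssim\delta^{-5/2}\|A_\theta f\|$. \qed

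\subsection{Proof of Lemma \ref{lem_leak}}
The sequence $I_r$ varies slowly for $0\le r<M$, but it has a jump when regarded as a function on $\Z_M$. The jump determines the size of $F_j$.

The first and second differences of $r\mapsto A_{\theta_r}$ have norms at most $\pi/M$ and $\pi^2/M^2$. Lemma \ref{lem_stab} and the identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ then give
\[
\|I_r\|\le\kappa,\qquad\|I_r-I_{r-1}\|\lesssim\frac{\kappa^2}{M},\qquad\|I_{r+1}-2I_r+I_{r-1}\|\lesssim\frac{\kappa^3}{M^2},
\]
whenever all the indices lie in $\{0,\ldots,M-1\}$. On the other hand, the unit vector $f=\sinc(\cdot-\theta_0-K)$ satisfies $I_0f=0$ and
\[
\|I_{M-1}f\|\geq|f(\theta_{M-1}+K-1)|=\sinc(1/M)\geq2/\pi.
\]
Hence $\|I_0-I_{M-1}\|\geq2/\pi$.

For $j\neq0$, summation by parts gives
\begin{equation}\label{eq_parts}
M(1-\omega^{-j})F_j=(I_0-I_{M-1})+\sum_{r=1}^{M-1}\omega^{-jr}(I_r-I_{r-1}).
\end{equation}
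Since $4|j|\le M|1-\omega^{-j}|\le2\pi|j|$, this proves (i).

The partial sums of $\omega^{-jr}$ are bounded by $M/(2|j|)$. A second summation by parts therefore shows that the sum in \eqref{eq_parts} has norm $\lesssim\kappa^3/|j|$. So there is a positive integer $j_0\lesssim\kappa^3$ such that $\|F_j\|\gtrsim1/|j|$ whenever $|j|\geq j_0$. If $M\geq4j_0$, we take
\[
G=\{j:j_0\le j<j_0+\lceil Q/4\rceil\}\subseteq[j_0,M/2].
\]
If $M<4j_0$, the identity $I_0-I_{M-1}=\sum_{j\neq0}(1-\omega^{-j})F_j$ yields some $j\neq0$ with $\|F_j\|\geq1/(\pi M)$, and we take $G=\{j\}$. In both cases (ii) holds with $\Lambda$ a constant multiple of $j_0$.

Finally, the range of $\Id-I_r$ lies in $\ker A_{\theta_r}$. The projection of $\psi_k$ onto this kernel has squared norm $1-\|A_{\theta_r}\psi_k\|^2$. Thus
\[
\|I_r^*\psi_k-\psi_k\|^2\le(1+\kappa)^2\big(1-\|A_{\theta_r}\psi_k\|^2\big).
\]
Averaging over $r$, and using \eqref{eq_avg} and Parseval's identity, gives (iii). \qed

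\subsection{Proof of Lemma \ref{lem_det}}
Let $\chi=\mathbf{1}_{\Delta_*}$, and let $\mathbf{T}_N(w)$ be the $N\times N$ Toeplitz determinant with symbol $w>0$. It is monotone in $w$, and $\Phi(u)=\log\mathbf{T}_N(e^{u\chi})-su$. We use two classical results.

The first is the Bernstein--Szeg\H{o} case of the strong Szeg\H{o} theorem \cite[Chapter 6]{Si}. If $f$ is real and $e^{-f}$ is a positive trigonometric polynomial of degree at most $N$, then
\begin{equation}\label{eq_szego}
\log\mathbf{T}_N(e^f)=N\hat f(0)+\sum_{k\geq1}k|\hat f(k)|^2.
\end{equation}
The second is Selberg's construction \cite[Chapter 1]{Mo}, applied to each arc of $\Delta_*$. For every $n\geq1$, it provides real trigonometric polynomials $p_-\le\chi\le p_+$ of degree at most $n$ with $\|p_\pm-\chi\|_1\le J/(n+1)$.

In particular, $\hat p_\pm(k)=\hat\chi(k)+O(1/n)$. We have $|\hat\chi(k)|\lesssim1/|k|$, and the Fourier partial sums of $\chi$ are uniformly bounded. It follows that $\|p_\pm'\|_2^2\lesssim n$, and that $|p_\pm|\le C_0$ for some $C_0\geq1$ independent of $n$.

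Set $\nu=\lceil2C_0u\rceil$, $n=\lfloor N/\nu\rfloor$ and $a=1-e^{-u/\nu}$. If $c$ is small, then $n\geq1$ and $n\asymp N/u$. The function $y\mapsto-\nu\log(1-ay)$ is increasing on $[-C_0,C_0]$, with derivative at most $2u$. It maps $0$ to $0$ and $1$ to $u$. Therefore the functions $f_\pm=-\nu\log(1-ap_\pm)$ satisfy
\[
f_-\le u\chi\le f_+,\qquad\hat f_\pm(k)=u\hat\chi(k)+O(u/n),\qquad\|f'_\pm\|_2^2\lesssim u^2n.
\]
Moreover, $e^{-f_\pm}=(1-ap_\pm)^\nu$ has degree at most $N$, so \eqref{eq_szego} applies. Its first term is $su+O(u^2)$. The terms with $k>n$ add up to $O(\|f_\pm'\|_2^2/n)=O(u^2)$. Thus
\[
\log\mathbf{T}_N(e^{f_\pm})=su+u^2\sum_{k=1}^nk|\hat\chi(k)|^2+O(u^2).
\]
Now $2\pi ik\hat\chi(k)=\sum_\xi\pm e^{-2\pi ik\xi}$, where $\xi$ runs over the $2J$ distinct endpoints of $\Delta_*$. On expanding the square, the off-diagonal terms give bounded sums. Hence
\[
\sum_{k=1}^nk|\hat\chi(k)|^2=\frac{J}{2\pi^2}\log n+O(1).
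\]
The lemma follows from the monotonicity of $\mathbf{T}_N$. \qed

\subsection{Proof of Lemma \ref{lem_block}}
Let $g$ be the Gaussian vector in the statement. We draw the $n$ vectors as independent standard complex Gaussians, independent of $g$. Then (i) holds almost surely. By Fubini's theorem, it is enough to prove (ii) for the joint distribution. We use the second moment method. Let $\mathsf{N}=\binom nb$ and $k=\lceil6/\eta\rceil$.

For a set $S$ of $b$ of the vectors, let $Y_S$ be the squared distance from $g/\|g\|$ to their span. This variable has the $\mathrm{Beta}(1,b)$ distribution, so
\[
bt(1-bt)\le\mathbb{P}(Y_S\le t)\le bt.
\]
Suppose that $\#(S\setminus S')=j\geq2$, and let $Y$ be the squared distance from $g/\|g\|$ to the span of $S\cap S'$. Then $Y$ is $\mathrm{Beta}(j+1,b-j)$, or $Y=1$ if $j=b$. In both cases $\E Y^{-2}=b(b-1)/(j(j-1))$. Given $g$ and the vectors in $S\cap S'$, the ratios $Y_S/Y$ and $Y_{S'}/Y$ are independent and $\mathrm{Beta}(1,j)$. Therefore
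\[
\mathbb{P}(Y_S\le t,\ Y_{S'}\le t)\le j^2t^2\,\E Y^{-2}\le\frac{j}{j-1}(bt)^2.
\]

Define $t$ by $\mathsf{N}bt=kn^{2k}$, and let $X=\#\{S:Y_S\le t\}$. For each $S$, at most $(1+bd)^k\le n^{2k}$ sets $S'$ satisfy $\#(S\setminus S')\le k$. Hence
\[
\E X^2\le n^{2k}\E X+(1+\tfrac1k)(\mathsf{N}bt)^2\le(1+\tfrac2k)(\mathsf{N}bt)^2.
\]
If $bt\le1/k$, then $\E X\geq(1-\frac1k)\mathsf{N}bt$, and so
\[
\mathbb{P}(X>0)\geq\frac{(\E X)^2}{\E X^2}\geq1-\frac4k.
\]
If $bt>1/k$, then $Y_S\le1<kbt$ for every $S$. In either case, with probability at least $1-4/k$,
\[
\min_SY_S\le kbt=k^2n^{2k}/\mathsf{N}.
\]

Let $\mathbf{n}$ be a unit normal to the minimizing hyperplane. The joint distribution of $g$ and the $n$ vectors is unitarily invariant, so this hyperplane is uniformly distributed. Thus $|\langle\mathbf{e},\mathbf{n}\rangle|^2\geq1/(kb)$ with probability at least $1-1/k$. By Markov's inequality, $\|g\|^2\le k(b+1)$ with probability at least $1-1/k$.

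Set $z=\langle g,\mathbf{n}\rangle/\langle\mathbf{e},\mathbf{n}\rangle$. Then $g-z\mathbf{e}$ lies in the minimizing hyperplane. With probability at least $1-6/k\geq1-\eta$,
\[
|z|^2\le k^4n^{2k+2}/\mathsf{N}.
\]
Since $n\geq2$, this is the required bound. \qed

\end{document}
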